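# A Counting Proof of the Risk Bound for Distribution to Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Oliva, Póczos and Schneider (2013) bounded the $L_2$ risk of a kernel smoother whose inputs and outputs are distributions observed through samples. We give a short, self-contained proof of their theorem. It rests on two counts: the training inputs that are close to the query, and those whose distance to the query is badly estimated. One bias–variance computation bounds the error in terms of these counts, and first moments suffice to average the bound. The proof needs fewer assumptions than the original and also yields a better exponent.

## 1. Introduction

With observed covariates, a kernel smoother is easy to analyze. Its bias is small because only nearby points get weight, and its variance is small because many points share that weight. When the covariates are distributions known through samples, the distances must be estimated, and both statements can fail.

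Oliva et al. (2013) deal with this by comparing their estimator to an ideal smoother that knows the true distances. The comparison involves nine combinations of events and a perturbation bound for a ratio of kernel sums, and the full proof takes six lemmas. The outcome is their main result, a general bound on the $L_2$ risk (their Theorem 7). From it they deduce a polynomial rate for doubling measures (their Theorem 11).

The comparison can be avoided. Suppose that $N$ training inputs are close to the query and that $F$ distances are badly estimated. Unless $F$ is comparable to $N$ or larger, every weight is $O(1/N)$, so the bad distances move the estimate by $O(F/N)$. In the remaining case the same bound is trivial.

This note makes three contributions. First, we turn this observation into a complete proof of both theorems, for the same estimator. Second, we remove three hypotheses: Lipschitz continuity of the smoothing kernel, the limit on the number of training pairs, and the lower bound on the bandwidth. Third, we show that a different truncation level improves the exponent from $1/(s+1)$ to $2/(s+2)$, where $s$ is defined in Section 4.

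## 2. Model

Let $\mathcal I$ and $\mathcal O$ be classes of distributions with Lebesgue densities on a compact set $\Psi^k\subset\mathbb R^k$ and a cube $\Lambda^l\subset\mathbb R^l$, respectively. The map $f:\mathcal I\to\mathcal O$ is unknown. Draw $P_0,\dots,P_M$ i.i.d. from a measure $\mathcal P$ on $\mathcal I$, and put $Q_i=f(P_i)$. Lower-case letters denote densities. We observe

$$X_{i1},\dots,X_{in_i}\sim P_i\quad(0\le i\le M),\qquad Y_{i1},\dots,Y_{im_i}\sim Q_i\quad(1\le i\le M),$$

all independent given $P_0,\dots,P_M$. The goal is to estimate $q_0$.

The sample sizes are fixed, with $n=\min_i n_i$ and $m=\min_i m_i$. Random sizes that are independent of the distributions are handled by conditioning on them.

We use the distance $D(P,P')=\|p-p'\|_1$ and the small ball probability $\Phi_P(u)=\mathcal P\{P':D(P,P')\le u\}$.

## 3. Related Work

The model, estimator and theorem are due to Oliva et al. (2013), and theirs is the only earlier proof of the theorem that we know. It adapts the analysis of real responses by Póczos et al. (2013). That analysis compares with the ideal smoother, bounds the mean perturbation of the kernel sums, and uses McDiarmid's inequality with a union bound to control all density estimates at once. Forzani et al. (2016) also compare exact and perturbed Lipschitz kernel weights, for discretely sampled curves.

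The closest idea is that of Gjorgjevski et al. (2024), who study latent position graphs. They show that a kernel smoother keeps its usual rate when the *largest* distance error is small relative to the bandwidth, and they bound the risk through the probability of that event. We use the same kind of tolerance. Applied here, however, their route would need all $M$ distances to be accurate together. That would bring back the tail inequality, the union bound and the condition on the bandwidth. Counting the inaccurate distances removes all three.

The remaining ingredients are classical. The conditional bias–variance computation and the binomial inequality of Lemma 2 are as in Györfi et al. (2002, Chapters 4 and 5). Dombry et al. (2023) use a similar decomposition to estimate conditional distributions from exactly observed covariates. Lemma 1 is a standard $L_1$ density estimation bound (see Devroye & Györfi, 1985). We prove everything that we use.

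## 4. Series Estimator for the Output Densities

Let $\{\varphi_j\}_{j\in\mathbb Z}$ be an orthonormal basis of $L_2(\Lambda)$. For $\alpha\in\mathbb Z^l$ put $\varphi_\alpha(x)=\prod_{j=1}^l\varphi_{\alpha_j}(x_j)$ and $a_\alpha(Q)=\int\varphi_\alpha\,\mathrm dQ$. Given $\nu_j,\sigma_j>0$ and a truncation level $t>0$, define

$$\kappa_\alpha^2=\sum_{j=1}^l(\nu_j|\alpha_j|)^{2\sigma_j},\qquad \mathcal A_t=\{\alpha:\kappa_\alpha\le t\},\qquad s=\sum_{j=1}^l\frac1{\sigma_j}.$$

Oliva et al. write $\sigma^{-1}$ for $s$. Throughout, $C$ denotes constants that do not depend on $M,n,m,t$ or the bandwidth $h$ below, and $\asymp$ means equality up to such constants.

Every $\alpha\in\mathcal A_t$ has $|\alpha_j|\le t^{1/\sigma_j}/\nu_j$, so

$$|\mathcal A_t|\le\prod_{j=1}^l\left(1+2t^{1/\sigma_j}/\nu_j\right)\le C\max(1,t)^s.\tag{1}$$

For $i\ge1$, the density $q_i$ is estimated by

$$\tilde q_i=\sum_{\alpha\in\mathcal A_t}a_\alpha(\widehat Q_i)\varphi_\alpha,\qquad a_\alpha(\widehat Q_i)=\frac1{m_i}\sum_{j=1}^{m_i}\varphi_\alpha(Y_{ij}).$$

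## 5. Estimator for a Query Distribution

The input densities are estimated with a kernel $B$:

$$\tilde p_i(x)=\frac1{n_ib^k}\sum_{j=1}^{n_i}B\left(\frac{\|x-X_{ij}\|}{b}\right),\qquad b=n^{-\frac1{2+k}}.$$

Write $D_i=\|p_i-p_0\|_1$ and $\tilde D_i=\|\tilde p_i-\tilde p_0\|_1$. For a kernel $K$ and a bandwidth $h>0$, the weights are

$$W_i=\frac{K(\tilde D_i/h)}{\sum_{j=1}^MK(\tilde D_j/h)},\tag{2}$$

with all $W_i=0$ if the denominator vanishes. The estimator is

$$\hat q_0=\sum_{i=1}^MW_i\tilde q_i=\sum_{\alpha\in\mathcal A_t}\hat a_\alpha\varphi_\alpha,\qquad \hat a_\alpha=\sum_{i=1}^MW_i\,a_\alpha(\widehat Q_i).$$

By Parseval's identity,

$$\|\hat q_0-q_0\|_2^2=\sum_{\alpha\in\mathcal A_t}\big(\hat a_\alpha-a_\alpha(Q_0)\big)^2+\sum_{\alpha\notin\mathcal A_t}a_\alpha(Q_0)^2.\tag{3}$$

## 6. $L_2$ Risk Analysis

Let $\Gamma=\mathbb E[1/\Phi_{P_0}(rh/2)]$, with $r$ as in $\mathfrak A_2$ below. We assume $\Gamma<\infty$, since otherwise there is nothing to prove. Theorem 7 of Oliva et al. states that the choice $t\asymp\mathcal R^{-1/(s+1)}$ gives $\mathbb E\|\hat q_0-q_0\|_2\le C\mathcal R^{1/(s+1)}$, where

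$$\mathcal R=C_1\frac{n^{-\frac1{2+k}}\Gamma}{h}+C_2\frac\Gamma M+C_3h^\beta+C_4\sqrt{\frac\Gamma{mM}}+C_5\frac{\Gamma}{\sqrt m\,M}+(M+1)e^{-\frac12n^{\frac k{2+k}}}\tag{4}$$

and the $C_j$ are positive constants. We will need only the first four terms:

$$\mathcal R_0=\frac{n^{-\frac1{2+k}}\Gamma}{h}+\frac\Gamma M+h^\beta+\sqrt{\frac\Gamma{mM}}.$$

### 6.1. Assumptions

- ($\mathfrak A_1$) *Hölder map.* There are $L,\beta>0$ with $|a_\alpha(f(P))-a_\alpha(f(P'))|\le L\,D(P,P')^\beta$ for all $\alpha$ and all $P,P'\in\mathcal I$.

- ($\mathfrak A_2$) *Boxed kernel.* There are $0<\underline K<1$ and $0<r<R$ with $\underline K I_{\{x\le r\}}\le K(x)\le I_{\{x\le R\}}$ for all $x\ge0$.

- ($\mathfrak A_3$) *Smooth densities.* The input densities are 1-smooth Hölder, that is, Lipschitz with a common constant. Every $Q\in\mathcal O$ satisfies $\sum_\alpha\kappa_\alpha^2a_\alpha(Q)^2\le\bar A$.

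- ($\mathfrak A_4$) *Bounded basis.* We have $|\varphi_j|\le\varphi_{\max}$ for all $j$. Hence $|\varphi_\alpha|\le\bar\varphi:=\varphi_{\max}^l$.

These follow from the first four assumptions of Oliva et al. Their Lipschitz condition on $K$ and their assumptions $\mathfrak A_5$ and $\mathfrak A_6$ are not needed.

They leave the density kernel $B$ unspecified. We require that $\int_{\mathbb R^k}B(\|u\|)\,\mathrm du=1$, and that $\|u\|\,|B(\|u\|)|$ and $(1+\|u\|)^{k+1}B(\|u\|)^2$ be integrable. This covers all bounded, compactly supported kernels, as well as the Gaussian kernel.

### 6.2. Lemmas

We use two standard facts, both proved in the Appendix.

**Lemma 1.** *For $0\le i\le M$, we have $\mathbb E\big[\|\tilde p_i-p_i\|_1\mid P_0,\dots,P_M\big]\le\varepsilon$, where $\varepsilon=Cn^{-\frac1{2+k}}$.*

Call $i\in\{1,\dots,M\}$ a *neighbor* if $D_i\le rh/2$, and let $N$ be the number of neighbors.

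**Lemma 2.** $\mathbb E\big[\frac1{N+1}\big]\le\Gamma/M$.

### 6.3. Upper Bound

Let $\mathcal G$ be the $\sigma$-field generated by $P_0,\dots,P_M$ and all the input samples. The weights are $\mathcal G$-measurable. Define

$$\Delta=\sup_\alpha\sqrt{\mathbb E\big[(\hat a_\alpha-a_\alpha(Q_0))^2\mid\mathcal G\big]}.\tag{5}$$

All true and estimated coefficients lie in $[-\bar\varphi,\bar\varphi]$, so $\Delta\le2\bar\varphi$.

By $\mathfrak A_3$, the last sum in (3) is at most $\bar A/t^2$. Jensen's inequality, applied conditionally on $\mathcal G$, therefore gives

$$\mathbb E\|\hat q_0-q_0\|_2\le\sqrt{|\mathcal A_t|}\;\mathbb E\Delta+\frac{\sqrt{\bar A}}t.\tag{6}$$

It remains to bound $\Delta$ and take its expectation.

#### 6.3.1. Bound on Eq. 5

Call $i\in\{1,\dots,M\}$ *faulty* if $|\tilde D_i-D_i|>rh/2$, and let $F$ be the number of faulty indices. We claim that

$$\Delta\le L(2Rh)^\beta+\frac{4\bar\varphi}{\underline K}\cdot\frac{F+1}{N+1}+\bar\varphi\sqrt{\frac2{\underline K\,m\,(N+1)}}.\tag{7}$$

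If $F+1>(N+1)/2$, the middle term exceeds $2\bar\varphi$, and (7) holds.

Otherwise, at least $N-F\ge(N+1)/2$ neighbors are not faulty. Each of them has $\tilde D_i\le rh$, and so contributes at least $\underline K$ to the denominator of (2). Hence

$$\sum_iW_i=1,\qquad 0\le W_i\le w:=\frac2{\underline K(N+1)}.$$

Given $\mathcal G$, the variables $a_\alpha(\widehat Q_i)$ are independent, with means $a_\alpha(Q_i)$ and variances at most $\bar\varphi^2/m$. Thus

$$\operatorname{Var}(\hat a_\alpha\mid\mathcal G)\le\frac{\bar\varphi^2}m\sum_iW_i^2\le\frac{\bar\varphi^2w}m.$$

The faulty indices have total weight at most $Fw$. Any other index with $W_i>0$ has $D_i\le Rh+rh/2\le2Rh$. So $\mathfrak A_1$ bounds the conditional bias:

$$\Big|\sum_iW_i\big(a_\alpha(Q_i)-a_\alpha(Q_0)\big)\Big|\le L(2Rh)^\beta+2\bar\varphi Fw.$$

The root mean squared error is at most the absolute bias plus the standard deviation, which proves (7).

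#### 6.3.2. Convergence Rate for the Coefficients

The triangle inequality gives $|\tilde D_i-D_i|\le\|\tilde p_i-p_i\|_1+\|\tilde p_0-p_0\|_1$. Condition on $P_0,\dots,P_M$. By Lemma 1 and Markov's inequality, each index is faulty with probability at most $4\varepsilon/(rh)$. The conditioning fixes $N$, so Lemma 2 yields

$$\mathbb E\left[\frac F{N+1}\right]\le\frac{4\varepsilon M}{rh}\,\mathbb E\left[\frac1{N+1}\right]\le\frac{4\varepsilon\Gamma}{rh}.\tag{8}$$

The faults are dependent, because they all involve $\tilde p_0$, but (8) uses only linearity of expectation.

Now take expectations in (7), using (8), Lemma 2 and, for the last term, Jensen's inequality:

$$\mathbb E\Delta\le L(2Rh)^\beta+\frac{4\bar\varphi}{\underline K}\left(\frac{4\varepsilon\Gamma}{rh}+\frac\Gamma M\right)+\bar\varphi\sqrt{\frac{2\Gamma}{\underline K\,mM}}\le C\mathcal R_0.\tag{9}$$

Since $\mathbb E|\hat a_\alpha-a_\alpha(Q_0)|\le\mathbb E\Delta$, this also proves the coefficient bound of Oliva et al. (their Eq. 22), without its last two terms.

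#### 6.3.3. Convergence Rate for the Output Density

Insert (1), (9) and $\Delta\le2\bar\varphi$ into (6). For all $M,n,m,h,t$,

$$\mathbb E\|\hat q_0-q_0\|_2\le C\max(1,t)^{s/2}\min(1,\mathcal R_0)+\frac{\sqrt{\bar A}}t.$$

Let $\rho\ge\mathcal R_0$ and $0<\gamma\le2/(s+2)$, and take $t\asymp\rho^{-\gamma}$. The second term is at most $C\rho^\gamma$. If $\rho\le1$, the first term is at most $C\rho^{1-\gamma s/2}\le C\rho^\gamma$. If $\rho>1$, it is at most $C\le C\rho^\gamma$. We have proved the main result.

**Theorem 3.** *Assume $\mathfrak A_1$–$\mathfrak A_4$. If $\rho\ge\mathcal R_0$, $0<\gamma\le2/(s+2)$ and $t\asymp\rho^{-\gamma}$, then*

$$\mathbb E\|\hat q_0-q_0\|_2\le C\rho^\gamma.$$

Taking $\rho=\mathcal R/\min(C_1,\dots,C_4)$ and $\gamma=1/(s+1)$ gives the original theorem, with its original truncation level.

**Corollary 4** (Oliva et al., 2013, Theorem 7)**.** *With $\mathcal R$ as in (4) and $t\asymp\mathcal R^{-1/(s+1)}$,*

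$$\mathbb E\|\hat q_0-q_0\|_2\le C\,\mathcal R^{1/(s+1)}.$$

Taking $\rho=\mathcal R_0$ and $\gamma=2/(s+2)$ instead gives the faster rate $\mathcal R_0^{2/(s+2)}$. When all $\sigma_j$ equal $\tau$, the two exponents are $\tau/(l+\tau)$ and $2\tau/(l+2\tau)$.

#### 6.3.4. Doubling Dimension

Suppose that $\mathcal P$ is doubling with dimension $d$, in the sense that Oliva et al. take from Kpotufe (2011). That is, for some $c>0$,

$$\Phi_P(u)\le(c/\eta)^d\,\Phi_P(\eta u)$$

for all $P$ in the support of $\mathcal P$, all $u>0$ and all $0<\eta<1$.

Densities are at most $2$ apart in $L_1$, so $\Phi_P(2)=1$. If $rh\ge4$, then $\Gamma=1$. Otherwise, taking $u=2$ and $\eta=rh/4$ gives $\Gamma\le(4c/(rh))^d$. Thus $\Gamma\le Ch^{-d}$ for $h\le1$. Choose

$$h=\max\left\{M^{-\frac1{\beta+d}},\ n^{-\frac1{(k+2)(\beta+d+1)}},\ (mM)^{-\frac1{2\beta+d}}\right\}.\tag{10}$$

Each term of $\mathcal R_0$ is then at most $Ch^\beta$, so Theorem 3 applies with $\rho=Ch^\beta$.

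**Theorem 5.** *Assume $\mathfrak A_1$–$\mathfrak A_4$ and let $\mathcal P$ be doubling with dimension $d$. For $h$ as in (10), $0<\gamma\le2/(s+2)$ and $t\asymp h^{-\beta\gamma}$,*

$$\mathbb E\|\hat q_0-q_0\|_2\le Ch^{\beta\gamma}.$$

*In particular, the risk decays polynomially in $M,n,m$.*

This contains Theorem 11 of Oliva et al., who assume $m\asymp n$. To recover their explicit rates, let $h_0$ be the larger of the first two entries in (10). Then $M^{-1}\le h_0^{\beta+d}$ and $m^{-1}\le Cn^{-1}\le Ch_0^\beta$, so the third entry is at most $Ch_0$. Hence

$$\mathcal R_0\le C\max\left\{M^{-\frac\beta{\beta+d}},\ n^{-\frac\beta{(k+2)(\beta+d+1)}}\right\},$$

and these are the two rates of their Lemmas 8 and 9.

#### 6.3.5. Other Distances and Estimators

In the proof of Theorem 3, the input estimates enter only through Lemma 1 and the triangle inequality. Take any metric for which $\mathfrak A_1$ holds, and any estimates built from the input samples whose conditional mean error in that metric is at most $\varepsilon$. Then Theorem 3 holds with $\varepsilon$ in place of $n^{-1/(2+k)}$. This includes the variant with $L_2$ distances and series estimates of the inputs, which Oliva et al. mention without proof.

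## 7. Discussion and Conclusion

The risk bound follows from the single inequality (7) and its expectation. The argument never compares two sets of weights, so the kernel need not be continuous. It also never asks that all distances be accurate together, so it needs no tail inequality and no relation among $M$, $n$ and $h$.

We do not claim that the rates are optimal. Any sharper bound $\delta$ on the conditional probability of a fault can be used in (8), and the first term of $\mathcal R_0$ then becomes $\delta\Gamma$.

## Appendix

**Proof of Lemma 1.** Condition on $P_0,\dots,P_M$ and drop the index $i$. Since $p$ is Lipschitz and vanishes outside $\Psi^k$, we have $\|p(\cdot-v)-p\|_1\le C\|v\|$. (This also holds if $\Psi^k$ is a cube and $p$ is Lipschitz only on that cube. In that case $p\le C$, and the cube differs from its translate on a set of volume at most $C\|v\|$.) Therefore

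$$\|\mathbb E\tilde p-p\|_1\le\int|B(\|u\|)|\,\|p(\cdot-bu)-p\|_1\,\mathrm du\le Cb.$$

Let $\omega(x)=(1+\|x\|)^{k+1}$, so that $1/\omega$ is integrable, and let $X\sim p$. By the Cauchy–Schwarz inequality,

$$\big(\mathbb E\|\tilde p-\mathbb E\tilde p\|_1\big)^2\le C\int\omega(x)\operatorname{Var}\tilde p(x)\,\mathrm dx\le\frac C{nb^k}\,\mathbb E\int\omega(X+bu)B(\|u\|)^2\,\mathrm du\le\frac C{nb^k}=Cb^2.$$

The last inequality uses $\omega(X+bu)\le C\omega(u)$, which holds because $X\in\Psi^k$ and $b\le1$. Adding the two bounds gives $\mathbb E\|\tilde p-p\|_1\le Cb$. ∎

**Proof of Lemma 2.** Given $P_0$, the count $N$ is binomial with parameters $M$ and $\pi=\Phi_{P_0}(rh/2)$. Hence

$$\mathbb E\left[\frac1{N+1}\,\Big|\,P_0\right]=\int_0^1\mathbb E[u^N\mid P_0]\,\mathrm du=\int_0^1(1-\pi+\pi u)^M\,\mathrm du\le\frac1{(M+1)\pi}.$$

Averaging over $P_0$ completes the proof. ∎
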